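# Exact hybrid slice sampling in 3.23 evaluations per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of slice sampling is governed by how often it evaluates the target density. For targets with contiguous slices, Campbell (2026) found that optimally tuned stepping out averages 4.715 evaluations per iteration, and that two doubling schemes average 5.901 and 5.410. This work introduces a hybrid slice sampler with the same guarantees: it is reversible for every target, and it reproduces ideal slice sampling whenever slices are contiguous. Its cost is $6-4\log 2\approx 3.227$ when the initial window parameter equals the slice width, and no sampler with these guarantees can use fewer than 3. When the slice width is random, the best cost over all such samplers is determined, up to constant factors, by the entropy of the logarithm of the width. This order is attained by a tuning rule that never needs to observe the width.

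## 1. Introduction

Slice sampling (Neal, 2003) is widely used in Bayesian computation because its moves follow the local scale of the target. It pays for this with several density evaluations per iteration, most of which only locate the slice. This work asks how many of them are necessary.

Let $\pi$ be an integrable density on $\mathbb R^d$ and $x$ the current state. One iteration of the ideal sampler draws
$$
u\sim \mathrm{Unif}[0,\pi(x)],\qquad \rho\sim m(d\rho;u),\qquad x'\sim\mathrm{Unif}\{y\in x+\rho\mathbb R:\pi(y)\ge u\}.
$$
This covers univariate, Gibbs and hit-and-run slice sampling. Hybrid samplers implement the last draw by growing a window of initial size $w$ until it brackets the slice, and then shrinking it toward $x$.

Campbell (2026, Theorems 3.6, 3.8 and 3.9) analyzed three hybrid samplers on slices that are intervals of width $\lambda$: stepping out, cached doubling and lazy cached doubling. Their expected costs are functions $f_{\rm step}$, $f_{\rm cache}$, $f_{\rm lazy}$ of $\lambda/w$, with minima 4.715, 5.901 and 5.410, the last obtained numerically. Those theorems optimize $w$ within each scheme. The present work optimizes the scheme as well. As in that paper, a sampler is not allowed to assume that the slice is an interval.

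The main result, Theorem 3.3, gives a sampler of cost $6-4\log2\approx3.227$ at $w=\lambda$. Its cost has a closed form for all $w\ge\lambda$, where it is strictly below all three earlier costs. Throughout $0.8\le w/\lambda\le4.5$ it is below even their optimally tuned values. Theorem 3.4 shows that every exact sampler needs three evaluations, so the new sampler is within 7.6% of the best possible.

The saving comes from shrinking first and bracketing afterwards. A rejected proposal already shows that the slice ends on its side, so a window edge needs checking only if that side had no rejection. The difficulty is to do this reversibly when the slice may be disconnected. The solution is to draw all proposals from one space–time Poisson process and to repeat the search from the proposed point after exchanging it with the current one. The two searches share almost all their evaluations.

Section 4 treats random $\lambda$. Theorem 4.1 places the optimal cost over all samplers between $\max\{3,H-4\}$ and $2H+18$, where $H$ is the entropy of $\lfloor\log_2\lambda\rfloor$. Theorem 4.2 attains the upper bound using only quantities the sampler observes. Appendix A contains the proofs and Appendix B the pseudocode.

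**Related Work.** Stepping out, doubling and shrinkage are due to Neal (2003). Before Campbell (2026), Yallup, Kroupa and Handley (2026) had computed the cost of stepping out and its optimal window $w\approx1.36\lambda$. The latent slice sampler of Li and Walker (2023) avoids bracketing, but does not reproduce the ideal sampler.

Representing a draw as the first arrival of a Poisson process, and searching for it by splitting space, underlies A* sampling (Maddison, Tarlow and Minka, 2014; Maddison, 2016) and greedy Poisson rejection sampling (Flamich, 2023). Those methods rely on known bounds or shape information. Checking a move by rerunning a search from its endpoint goes back to Neal's doubling test, is used by Biron-Lattes et al. (2024), and fits the involution framework of Tierney (1998). Section 4 borrows two ideas from the work of Chewi et al. (2022) on log-concave sampling: binary search over scales, and a lower bound based on recovering the scale from a sample. Its search tree is the code of Gilbert and Moore (1959).

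## 2. Hybrid slice sampling with Poisson shrinkage

Fix $u$ and $\rho$, and identify the line with $\mathbb R$. The current state is then a real number $x$, and the slice is a Borel set $S\ni x$ with $0<|S|<\infty$.

**Definition 2.1.** A *line sampler* evaluates points one at a time and learns whether each lies in $S$. It chooses their offsets from $x$ using its own randomness and the earlier answers. It returns $x$ or an evaluated point of $S$. Its *cost* $C$ is the number of distinct points other than $x$ that it evaluates.

- It is *valid* if, for every $S$, it halts almost surely for almost every $x\in S$ and is reversible for $\mathrm{Unif}(S)$.
- It is *exact* if, for every compact interval $S$ and every $x\in S$, its output has law $\mathrm{Unif}(S)$.

The returned point must be evaluated because its density is needed to draw the next $u$. This agrees with the accounting of Campbell (2026). A valid line sampler yields a $\pi$-reversible chain, since Lebesgue measure on $\{\pi\ge u\}$ disintegrates into Lebesgue measures on lines parallel to $\rho$.

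Let $\Pi$ be a unit-rate Poisson process on $\mathbb R\times(0,\infty)$, drawn afresh in each iteration. Call $(z,t)\in\Pi$ an *arrival* at position $z$ and time $t$. Arrivals can be generated on demand, because the explored region is always a finite union of rectangles and $\Pi$ is still Poisson outside it.

The routine $\mathrm{Shrink}(x,L,R)$ examines the earliest arrival $(y,t)$ with $L<y<R$. If $y\in S$, it returns $(y,t)$. Otherwise it moves the endpoint on the side of $y$ to $y$ and repeats. In law, this is Neal's shrinkage procedure.

The *window search* from $x$ runs stages $k=0,1,\dots$ with radii $w_k=2^{k(k+1)}w$. A stage with radius $v$ has three steps.

1. Set $(y,t)=\mathrm{Shrink}(x,x-v,x+v)$, $a=x\wedge y$ and $b=x\vee y$.
2. Let $z_+$ be the position of the nearest arrival in $(b,b+v)$ that is earlier than $t$, or $b+v$ if there is none. Define $z_-\in[a-v,a)$ symmetrically.
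3. If $z_-\notin S$ and $z_+\notin S$, return $(y,t)$. Otherwise go to the next stage.

More generally, a *search* is a measurable rule that uses $\Pi$ and evaluations to return an arrival in $S$. Any search defines a *Poisson slice sampler*. Run the search from $x$ in $\Pi$ to obtain $(y,t)$. Then run it from $y$ in the swapped configuration
$$
\Pi'=\Pi-\delta_{(y,t)}+\delta_{(x,t)}.
$$
Move to $y$ if this reverse search returns $(x,t)$, and stay at $x$ otherwise. All density values are cached for the duration of the iteration.

## 3. Analysis

Two properties of a search are needed.

- **(S1)** For every $S$, it halts almost surely for almost every $x\in S$.
- **(S2)** If $S$ is a compact interval, it returns the earliest arrival in $S$ from every starting point in $S$.

**Proposition 3.1.** *If a search satisfies (S1) and (S2), its Poisson slice sampler is valid and exact. The window search satisfies both.*

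The cost analysis uses the same setting as Campbell (2026). The chain is stationary and the slice is almost surely an interval $S=[\ell,r]$ of width $\lambda>0$, so $x$ is uniform on $S$. The parameter $w$ may depend on $u$. Exact samplers all produce the same chain in law, so they can be compared by cost alone.

Write $(Y,T)$ for the earliest arrival in $S$. Given $S$, we have $Y\sim\mathrm{Unif}(S)$ and $T\sim\mathrm{Exp}(\lambda)$. These are independent of each other, of $x$, and of the arrivals outside $S$.

### 3.1. Shrinkage

Call an arrival at $z>r$ a *right outer record* if it is the earliest arrival in $[\ell,z]$, and define left outer records symmetrically. These are the arrivals that shrinkage can reject before time $T$. Let $N_\pm(d)$ count the outer records on each side within distance $d$ of $S$.

**Lemma 3.2.** *Given $S$, the outer records are independent of $(x,Y)$ and are unchanged by the swap. For $d>0$,*
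$$
\mathbb E N_\pm(d)=\log(1+d/\lambda),\qquad \mathbb P(N_\pm(d)=0)=\frac{\lambda}{\lambda+d}.
$$
*Consequently $\mathbb E[1\vee N_\pm(d)]=h(d/\lambda)$, where $h(s)=\log(1+s)+1/(1+s)$ is increasing and $h(0)=1$.*

The first identity recovers the shrinkage cost in Proposition 3.4 of Campbell (2026).

### 3.2. Window search

At $w\ge\lambda$, the forward and reverse searches together evaluate $Y$ and the outer records in their two windows. They evaluate one further point on a side only if it has no such record. This gives the main result.

**Theorem 3.3.** *Poisson slice sampling with the window search has expected cost per iteration $\mathbb EC=\mathbb E[g(w/\lambda)]$, where $g$ has the following properties.*

*(i) For $\alpha\ge1$,*
$$
g(\alpha)=4+2\alpha+2\log(1+\alpha)-2\alpha(\alpha+2)\log(1+1/\alpha).
$$
*On this range $g$ is increasing and $g(\alpha)<\min\{f_{\rm step},f_{\rm cache},f_{\rm lazy}\}(1/\alpha)$. In particular, $w=\lambda$ gives*
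$$
\mathbb EC=6-4\log2\approx3.227.
$$

*(ii) For $\alpha<1$,*
$$
g(\alpha)\le 6-4\log 2+\begin{cases}33(1-\alpha)^2,&1/4\le\alpha<1,\\[2pt] 11\big(1+\sqrt{\log_2(1/\alpha)}\big),&\alpha<1/4.\end{cases}
$$

*(iii) $g(\alpha)<4.68$ for all $\alpha\in[0.8,4.5]$.*

### 3.3. Lower bound

**Theorem 3.4.** *Every exact line sampler has $C\ge3$ almost surely on every compact interval. This remains true if the sampler sees the density values, provided it is exact for all unnormalized densities with contiguous slices.*

### 3.4. Summary and comparison of hybrid methods

The table evaluates $g$ and $f_{\rm step}(\xi)=1+\xi+2(1+\xi)\log(1+1/\xi)$, where $\xi=\lambda/w$.

| $w/\lambda$ | 1 | 1.358 | 2 | 3 | 4.5 |
|---|---|---|---|---|---|
| Stepping out | 4.773 | 4.715 | 4.796 | 5.030 | 5.389 |
| Poisson, window search | 3.227 | 3.399 | 3.710 | 4.142 | 4.670 |

At $w=\lambda$ the new sampler uses about 32% fewer evaluations than optimally tuned stepping out, and 40% fewer than optimally tuned lazy doubling. The excess over the lower bound falls from 1.715 to 0.227.

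The gain does not require precise tuning. Suppose that, given $u$, the width is only known to lie in $[\lambda_0,5.6\lambda_0]$. By part (iii), the choice $w=4.5\lambda_0$ still beats the earlier schemes when they are told $\lambda$ exactly.

As $w/\lambda\to0$, the cost is $O(\sqrt{\log(\lambda/w)})$, compared with $(5/6)\log_2(\lambda/w)$ for lazy doubling. The constants in part (ii) are crude, however, and no improvement is claimed at moderate ratios below $0.8$.

## 4. Slice-adaptive tuning

For multivariate targets, $\lambda$ given $u$ has some law $\mu$. If $\mu$ covers many scales, no single window suits it. The tuning parameter in this section is instead a positive probability mass function $q$ on $\mathbb Z$, which serves as a guess for the law of
$$
K=\max\{k\in\mathbb Z:2^k<T\}.
$$

Let $L_k<x<R_k$ be the nearest positions on each side of $x$ among arrivals with time at most $2^k$. *Test $k$* passes if both lie outside $S$. It evaluates $R_k$ first, and evaluates $L_k$ only if $R_k\notin S$. On an interval slice, test $k$ passes exactly when $k\le K$.

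Put $F_k=\sum_{j<k}q_j+q_k/2$ and $k(p)=\min\{k:F_k\ge p\}$. The *scale search* starts with $[p_0,p_1)=[0,1)$. While this interval contains more than one $F_k$, it runs test $k(p)$ at the midpoint $p$. It keeps the upper half if the test passes and the lower half otherwise. Finally it returns $\mathrm{Shrink}(x,L_k,R_k)$ with $k=k(p_0)$.

### 4.1. Tuning with known slice width distribution

Let $C^\star(\mu)$ be the infimum of $\mathbb EC$ over all valid, exact line samplers, when $\lambda\sim\mu$ and $x$ is uniform on the slice. The sampler may depend on $\mu$. Let $\Lambda=\lfloor\log_2\lambda\rfloor$, and let $H$ denote Shannon entropy in bits.

**Theorem 4.1.** *The scale search satisfies (S1) and (S2) for every $q$. For every $\mu$,*
$$
\max\{3,\;H(\Lambda)-4\}\le C^\star(\mu)\le 2H(\Lambda)+18 .
$$
*The upper bound is achieved by the scale search with $q$ equal to the law of $K$.*

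Thus finite expected cost is possible exactly when $H(\Lambda)<\infty$. The costs of the three earlier schemes grow at least linearly in $\mathbb E|\log(\lambda/w)|$, which can be much larger. For example, if $\lambda$ equals $1$ or $M$ with equal probability, their optimally tuned costs are at least of order $\log M$. The scale search costs at most 20 for every $M$.

### 4.2. Tuning with MCMC draws

The tuning results of Campbell (2026) assume that $\lambda$ is observed, and that paper identifies this assumption as a limitation. The scale search needs only $K$, which it observes exactly.

Let $B$ be a function of $u$ with finitely many values, called bins, and let $q^0_k\propto(1+|k|)^{-2}$. In each iteration use the urn rule of Blackwell and MacQueen (1973),
$$
q_k=\frac{q_k^0+\#\{\text{earlier iterations in this bin with }K=k\}}{1+\#\{\text{earlier iterations in this bin}\}}.
$$

**Theorem 4.2.** *Suppose slices are almost surely compact intervals, the chain starts from $\pi$, and $\mathbb E\log(2+|\log\lambda|)<\infty$. Then the adaptive chain has the law of the ideal slice sampler, and its per-iteration costs satisfy*
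$$
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb EC_i\le 2H(\Lambda\mid B)+18 .
$$

No mixing assumption is needed. If slices may be disconnected, $q$ should be frozen after a warm-up period so that Proposition 3.1 applies.

## 5. Conclusion

When the slice width is known, the optimal cost of valid, exact slice sampling lies in $[3,\,6-4\log2]$. When the width is random, the optimal cost is within constant factors of $3+H(\Lambda)$.

The exact constant for known width remains open, as does the gap between the coefficients 1 and 2 in Theorem 4.1. On disconnected slices only validity is proved. The reverse check can reject there, and its effect on mixing has not been analyzed.

## Appendix A. Proofs

Almost surely, arrivals have distinct positions and times, none is at the starting point, and bounded rectangles contain finitely many. Every interval of positive length contains an arrival, and before any positive time there are arrivals on both sides of every point. These properties survive the swap and are used without comment.

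The proofs use the Mecke equation (Last and Penrose, 2017, Theorem 4.1): for measurable $\phi\ge0$,
$$
\mathbb E\sum_{p\in\Pi}\phi(p,\Pi-\delta_p)=\int\mathbb E\,\phi(p,\Pi)\,dp .
$$

Call an arrival at $z$ a *record from $x$* if no earlier arrival lies between $x$ and $z$. The routine $\mathrm{Shrink}(x,L,R)$ examines exactly the records from $x$ in $(L,R)$, in order of time, until one lies in $S$.

### Proof of Proposition 3.1

*Halting.* Let $I(y,\Xi)$ indicate that the search from $y$ in configuration $\Xi$ never halts. The forward search halts by (S1). Applying the Mecke equation twice gives
$$
\begin{aligned}
\int_S\mathbb P(\text{the reverse search never halts})\,dx
&\le\int_S\int_S\int_0^\infty\mathbb E\,I(y,\Pi+\delta_{(x,t)})\,dt\,dx\,dy\\
&=\int_S\mathbb E\sum_{(z,t)\in\Pi,\ z\in S}I(y,\Pi)\,dy .
\end{aligned}
$$
This vanishes by (S1).

*Reversibility.* Let $A(x,y,t,\Xi)$ indicate that the search from $x$ in $\Xi+\delta_{(y,t)}$ returns $(y,t)$. By the Mecke equation, accepted moves from $x$ have density
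$$
\int_0^\infty\mathbb E\big[A(x,y,t,\Pi)\,A(y,x,t,\Pi)\big]\,dt,\qquad y\in S .
$$
This is symmetric in $x$ and $y$. The rest of the kernel is on the diagonal, so the sampler is valid.

*Exactness.* If $S$ is an interval, (S2) shows that the forward search returns $(Y,T)$. The earliest arrival of $\Pi'$ in $S$ is $(x,T)$, so the reverse search returns $(x,T)$. The output is therefore $Y\sim\mathrm{Unif}(S)$.

*The window search satisfies (S1).* Let $x$ be a Lebesgue density point of $S$. In order of time, the records from $x$ in $(x,x+1)$ have positions $z_1>z_2>\cdots\downarrow x$, and $z_{n+1}$ is conditionally uniform on $(x,z_n)$. The conditional probability that $z_{n+1}\in S$ tends to one. By the conditional Borel–Cantelli lemma, infinitely many $z_n$ lie in $S$. Hence Shrink halts from every bounded bracket around $x$.

Since $|S|<\infty$, the earliest arrival in $S$ has a positive time. Among the arrivals before that time, take the nearest one on each side of $x$. Both are records from $x$ and lie outside $S$. Once the window contains both, Shrink rejects both, so the two ends $L,R$ of its final bracket are rejected arrivals. No arrival in $(L,R)$ precedes the returned one. Thus $z_-=L$ and $z_+=R$, and the stage succeeds.

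*The window search satisfies (S2).* Let $S$ be an interval. Shrink halts because the earliest arrival in the intersection of $S$ with the window is a record from $x$.

Suppose a stage succeeds with $(y,t)$. No earlier arrival lies between $x$ and $y$, because $(y,t)$ is a record. None lies in $(z_-,a)$ or $(b,z_+)$, by the definition of $z_\pm$. Since $z_\pm\notin S$, we have $S\subset(z_-,z_+)$. Hence $(y,t)=(Y,T)$.

Finally, a stage with $v>\lambda$ succeeds. Its call to Shrink returns $(Y,T)$, and each $z_\pm$ is either an arrival earlier than $T$ or a point at distance $v$ from a point of $S$. ∎

### Proof of Lemma 3.2

The outer records are determined by $T$ and the arrivals outside $S$. These are independent of $(x,Y)$ and unaffected by the swap.

An arrival at $(r+z,s)$ is an outer record exactly when $[\ell,r+z)\times(0,s)$ is empty. The Mecke equation gives
$$
\mathbb EN_+(d)=\int_0^d\int_0^\infty e^{-s(\lambda+z)}\,ds\,dz=\log(1+d/\lambda).
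$$
Also, $N_+(d)=0$ exactly when the earliest arrival in $[\ell,r+d)$ lies in $S$, which has probability $\lambda/(\lambda+d)$. The left side is symmetric. Finally, $1\vee N=N+\mathbf 1\{N=0\}$ and $h'(s)=s/(1+s)^2$. ∎

### Proof of Theorem 3.3

Rescaling space by $1/\lambda$ and time by $\lambda$ preserves the law of $\Pi$. The expected cost given $S$ therefore depends only on $\alpha=w/\lambda$, which defines $g$. Take $S=[0,1]$ and $w=\alpha$, and set
$$
a=x\wedge Y,\qquad b=x\vee Y,\qquad D=\max\{a,\ b-a,\ 1-b\},\qquad J=\min\{k\ge0:w_k>D\}.
$$

*Both searches stop at stage $J$.* Consider the forward search at radius $v$. If $v>D$, then $Y$ is in the window, so Shrink returns $(Y,T)$. The point $z_+$ is either an arrival earlier than $T$ or equals $b+v>1$, so $z_+\notin S$. Likewise $z_-\notin S$, and the stage succeeds.

If $v\le D$, success would require Shrink to return $(Y,T)$, by (S2). Then $b-a<v$, so $a\ge v$ or $1-b\ge v$. As $S$ has no arrival before $T$, either $z_-=a-v\in S$ or $z_+=b+v\in S$. The stage therefore fails. Since $D$ is symmetric in $x$ and $Y$, the same holds for the reverse search.

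*Cost of stage $J$.* To the right of $S$, the forward call to Shrink rejects the outer records below $x+w_J$, and the reverse call rejects those below $Y+w_J$. Together they evaluate the $N_+(d_+)$ outer records below $b+w_J$, where $d_+=b+w_J-1>0$.

Both searches have the same $z_+$. It is the nearest of these records if there is one, and $b+w_J$ otherwise. So exactly $1\vee N_+(d_+)$ points are evaluated to the right of $S$. The left side is symmetric, with $d_-=w_J-a$. The only points examined inside $S$ are $Y$ and $x$, and $x$ is free. By Lemma 3.2, given $(x,Y)$, the expected number of points evaluated in stage $J$ is
$$
1+h(d_-)+h(d_+).\tag{1}
$$

*Part (i).* If $\alpha\ge1$, then $J=0$ almost surely. Both $b$ and $1-a$ have density $2m$ on $[0,1]$, so
$$
g(\alpha)=1+2\int_0^1 2m\,h(\alpha-1+m)\,dm .\tag{2}
$$
This is increasing in $\alpha$. The closed form follows from
$$
\int_0^12m\log(\alpha+m)\,dm=\log(1+\alpha)-\alpha^2\log(1+1/\alpha)+\alpha-\tfrac12,
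$$
$$
\int_0^1\frac{2m}{\alpha+m}\,dm=2-2\alpha\log(1+1/\alpha).
$$

For the comparison, each earlier scheme evaluates both ends of its final bracket before shrinking. These ends lie outside $S$, on a uniformly shifted grid of spacing $w$. On each side, the first grid point beyond $S$ is at a $\mathrm{Unif}[0,\alpha]$ distance from $S$. By Lemma 3.2, each scheme therefore costs at least
$$
3+2\int_0^1\log(1+\alpha s)\,ds=1+2\log(1+\alpha)+\frac2\alpha\log(1+\alpha).
$$
On the other hand, (2) gives $g(\alpha)\le1+2h(\alpha)=1+2\log(1+\alpha)+2/(1+\alpha)$. The strict inequality follows from $\log(1+\alpha)>\alpha/(1+\alpha)$.

*Part (ii).* Let $c_*=1+h(1-a)+h(b)$, the value of (1) at $\alpha=1$. Then $c_*\ge3$ and $\mathbb Ec_*=6-4\log2$. Now let $\alpha<1$.

If $J=0$, then (1) is at most $c_*$ because $h$ is increasing. If $J\ge1$, then $d_\pm\le w_J=4^Jw_{J-1}\le4^J$ and $h(4^J)\le1+J\log4$. In both cases, (1) is at most $c_*+3J$.

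Consider a failed stage of the forward search, with radius $v\le D\le1$ and window $W=(x-v,x+v)$. It evaluates one candidate, at most two points $z_\pm$, and its rejections. Rejections earlier than $T$ are outer records that have already been counted in (1).

Rejections later than $T$ occur only if $Y\notin W$. They lie in $W\setminus S$ and precede the first arrival in $W\cap S$. Given $(x,Y,T)$, the arrivals after time $T$ form a unit-rate Poisson process. The expected number of these late rejections is thus at most $|W\setminus S|/|W\cap S|$. This ratio is at most 1, because $|W\cap S|\ge v$ and $|W|=2v$.

A failed stage therefore adds at most 4 expected evaluations given $(x,Y)$. The same argument applies to the reverse search. Since $J$ is a function of $(x,Y)$,
$$
g(\alpha)\le\mathbb E[c_*+3J+8J]=6-4\log2+11\,\mathbb EJ .
$$

If $\alpha\ge1/4$, then $w_1\ge1$ and $J\le1$ almost surely. Each of the three spacings defining $D$ is at least $\alpha$ with probability $(1-\alpha)^2$, so $\mathbb EJ\le3(1-\alpha)^2$. In general, $J$ is at most the number of $k\ge0$ with $k(k+1)\le\log_2(1/\alpha)$. This number is at most $1+\sqrt{\log_2(1/\alpha)}$.

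*Part (iii).* On $[1,4.5]$, part (i) gives $g\le g(4.5)<4.68$. On $[0.8,1)$, part (ii) gives $g\le6-4\log2+1.32<4.55$. ∎

### Proof of Theorem 3.4

Let $p$ be the probability that the sampler, run on $[\ell,r]$, evaluates no point to the right of $r$. On that event, the same randomness produces the same run on $[\ell,r+m]$, with output in $[\ell,r]$. Exactness on the longer interval gives $p\le\lambda/(\lambda+m)$ for every $m>0$, so $p=0$.

By symmetry, a point to the left of $\ell$ is also evaluated almost surely. The output almost surely differs from $x$, so it is a third evaluated point.

If density values are visible, compare $\pi$ with the density that equals $\pi(z)$ for $z\le r$, equals $u$ on $(r,r+m]$, and equals $\pi(z-m)$ for $z>r+m$. This density has contiguous slices, and its slice at level $u$ is $[\ell,r+m]$. The argument above then applies unchanged. ∎

### A pathwise bound for the scale search

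**Lemma A.1.** *The scale search satisfies (S1) and (S2). On an interval slice with $x$ uniform, its Poisson slice sampler satisfies*
$$
C\le2\log_2(1/q_K)+Z,
$$
*where $Z$ does not depend on $q$ and $\mathbb EZ\le7+2\log2<8.4$. Moreover, $H(K+\Lambda)<4.6$ for every law of $\lambda$.*

*Proof.* For (S1), let $x$ be a density point of $S$. Once one test has passed and one has failed, $[p_0,p_1)$ lies in a compact subset of $(0,1)$. It then contains finitely many $F_k$, and the bisection ends.

If every test failed, the tested indices would tend to $-\infty$. This is impossible, because a test passes whenever $2^k$ precedes the earliest arrival in $S$. If every test passed, the indices would follow a deterministic sequence tending to $+\infty$. This has probability zero, because $R_k-x\sim\mathrm{Exp}(2^k)$ implies $\mathbb P(R_k\notin S)\to0$. The final call to Shrink halts as in Proposition 3.1.

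Now let $S$ be an interval. Test $k(p)$ passes exactly when $F_K\ge p$, so $[p_0,p_1)$ always contains $F_K$. Every other $F_j$ is more than $q_K/2$ away from $F_K$. The bisection therefore ends after at most $\log_2(1/q_K)+2$ tests.

At that point $p_0>0$ and $k(p_0)=K$, so test $K$ has been run and has passed. Hence $S\subset(L_K,R_K)$ and Shrink returns $(Y,T)$, proving (S2).

The reverse search has the same $K$ and runs the same tests. The evaluations of the two searches can be counted as follows.

- A passing test evaluates two points, which are the same in both searches.
- A failing test evaluates one point of $S$ in each search. It may also evaluate a right neighbour lying beyond $r$.
- The two calls to Shrink evaluate $Y$ and the same outer records, whose times lie in $(T/2,T)$.

By the Mecke equation, the expected number of outer records with times in $(T/2,T)$ is
$$
2\int_0^\infty\!\!\int_0^\infty e^{-sz}\,\mathbb P(s<T<2s)\,dz\,ds=2\int_0^\infty\frac{e^{-\lambda s}-e^{-2\lambda s}}{s}\,ds=2\log2 .
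$$

It remains to count right neighbours beyond $r$ in failing tests. If such a point arrived before $T$, it is the nearest right outer record, which was already evaluated by test $K$ or by Shrink. Otherwise, in the forward search, it is a record from $x$ that lies beyond $r$ and is not an outer record. Given $x$, the expected number of such records is
$$
\int_0^\infty\Big(\frac1{r-x+z}-\frac1{\lambda+z}\Big)dz=\log\frac{\lambda}{r-x},
$$
which has mean 1. The reverse search contributes the same mean, because $(Y,\Pi')$ has the same law as $(x,\Pi)$.

Thus $C$ is at most twice the number of tests, plus a variable that does not depend on $q$ and has mean $1+2\log2+2$. This proves the cost bound.

Finally, $\mathcal E=\lambda T$ is standard exponential, and $|K+\Lambda+1|\le1+|\log_2\mathcal E|$. We have
$$
\mathbb E|\log\mathcal E|\le\int_0^1\log(1/s)\,ds+\mathbb E(\mathcal E-1)_+=1+1/e,
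$$
so $\mathbb E|K+\Lambda+1|<3$. Gibbs' inequality against the mass function $2^{-|j|}/3$ gives $H(K+\Lambda)<\log_23+3<4.6$. ∎

### Proof of Theorem 4.1

The law of $K$ is positive on all of $\mathbb Z$, so it may be used as $q$. By Proposition 3.1 and Lemma A.1, the resulting sampler is valid and exact, and
$$
\mathbb EC\le2H(K)+8.4\le2H(\Lambda)+2H(K+\Lambda)+8.4\le2H(\Lambda)+18 .
$$

For the lower bound, take any exact sampler with $\mathbb EC<\infty$. Let $\omega$ be its randomness, $A$ its binary string of answers, and $x'$ its output. Given $\omega$, the possible strings are prefix-free. The source coding bound (Cover and Thomas, 2006, Theorem 5.3.1) gives $H(A\mid\omega)\le\mathbb EC$.

The displacement $x'-x$ is a function of $(\omega,A)$. By exactness, $|x'-x|/\lambda$ has density $2(1-s)$ on $[0,1]$. Hence the nonnegative integer $\Delta=\Lambda-\lfloor\log_2|x'-x|\rfloor$ satisfies
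$$
\mathbb E\Delta\le1+\frac{3}{2\log2}<3.2 .
$$
Gibbs' inequality against the mass function $\frac14(\frac34)^j$ gives $H(\Delta)\le2+3.2\log_2(4/3)<4$.

Now $\Lambda$ is independent of $\omega$ and is determined by $(\omega,A,\Delta)$. Therefore
$$
H(\Lambda)=H(\Lambda\mid\omega)\le H(A\mid\omega)+H(\Delta)\le\mathbb EC+4 .
$$
Theorem 3.4 supplies the bound 3. ∎

### Proof of Theorem 4.2

Whatever $q$ is used, the sampler moves to the earliest arrival in the slice. The states, slices and Poisson processes are therefore those of a stationary ideal sampler, and they do not depend on the adaptation.

Let $n_{jk}$ count the first $n$ iterations with $(B,K)=(j,k)$, and set $n_j=\sum_kn_{jk}$. Write $p_{jk}=\mathbb P(B=j,K=k)$ and $p_{k|j}=\mathbb P(K=k\mid B=j)$. The product of the values $q_K$ used in bin $j$ is
$$
\frac1{n_j!}\prod_k\prod_{i=0}^{n_{jk}-1}(q_k^0+i)
\ \ge\ \frac{\prod_kn_{jk}!}{n_j!}\prod_{k:\,n_{jk}>0}\frac{q_k^0}{n_{jk}}
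\ \ge\ \prod_kp_{k|j}^{\,n_{jk}}\prod_{k:\,n_{jk}>0}\frac{q_k^0}{n_{jk}} .
$$
The last step holds because a multinomial probability is at most one.

Take logarithms and expectations, using $\mathbb En_{jk}=np_{jk}$ and Jensen's inequality. The expected sum of $\log_2(1/q_K)$ over the first $n$ iterations is at most
$$
nH(K\mid B)+\sum_{j,k}\Big[\log_2(1+np_{jk})+(1\wedge np_{jk})\log_2(1/q_k^0)\Big].
$$

After division by $n$, each summand tends to zero and is bounded by $p_{jk}\log_2(e/q^0_k)$. This bound is summable, because the moment assumption and $\mathbb E|K+\Lambda|<\infty$ imply $\mathbb E\log(1+|K|)<\infty$. By dominated convergence, the sum is $o(n)$.

Lemma A.1 now bounds the limiting average cost by $2H(K\mid B)+8.4$. Since $H(K\mid B)\le H(\Lambda\mid B)+4.6$, the result follows. ∎

## Appendix B. Pseudocode

Each test of membership in $S$ first consults a cache, which initially holds the density at $x$.

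```
Step(x):
    draw the Poisson process P on demand
    (y, t) <- Search(x, P)
    P' <- P with (y, t) replaced by (x, t)
    if Search(y, P') = (x, t) return y, else return x

Shrink(x, L, R, P):
    loop
        (y, t) <- earliest arrival of P in (L, R)
        if y in S return (y, t)
        if y < x then L <- y else R <- y

WindowSearch(x, P):
    for k = 0, 1, 2, ...
        v <- w * 2^(k(k+1))
        (y, t) <- Shrink(x, x - v, x + v, P)
        a <- min(x, y);  b <- max(x, y)
        z+ <- min of b + v and all positions > b with time < t
        z- <- max of a - v and all positions < a with time < t
        if z+ not in S and z- not in S return (y, t)

ScaleSearch(x, P):
    p0 <- 0;  p1 <- 1
    while [p0, p1) contains more than one F_k
        p <- (p0 + p1)/2;  k <- k(p)
        if R_k not in S and L_k not in S then p0 <- p else p1 <- p
    k <- k(p0)
    return Shrink(x, L_k, R_k, P)
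```
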